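# On the algebraic degree of the Harish-Chandra–Itzykson–Zuber integral at large $N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be the logarithmic derivative, with respect to the coupling, of the integral $\int \mathrm DU\exp\frac Ns\mathrm{Tr}\,AUBU^\dagger$ in the planar limit, regarded as a power series. It is known to be algebraic when $A$ and $B$ have finitely many non-zero moments. Its exact degree is computed for generic values of these moments. It is also computed for generic spectra with $p\ge2$ and $q\ge2$ distinct eigenvalues, where it is at least $p^{q-1}q^{p-1}$. In both cases the Galois group is the full symmetric group. Finally, if $A$ is a projector and $B$ is Hermitian and bounded, $E$ is algebraic jointly in the coupling and the normalised rank of $A$ if and only if the limiting spectral measure of $B$ has finite support.

## 1. Introduction and notations

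### 1.1. Aim and plan of the paper

The integral

$$I(A,B;s)=\int_{U(N)}\mathrm DU\,\exp\frac Ns\mathrm{Tr}\,AUBU^\dagger \tag{1.1}$$

of Harish-Chandra, Itzykson and Zuber [1] occurs in matrix models, in free probability, in the enumeration of coverings and in high-dimensional statistics. Its large $N$ limit solves a variational problem [2], for which few explicit solutions are known; a recent list is given in [3].

Zinn-Justin and Zuber [4, sec. 4.3] observed that the dispersionless Toda equations of [5] become a finite algebraic system when only finitely many moments $\theta_k$ of $A$ and $\bar\theta_k$ of $B$ are non-zero. In two cases they eliminated all unknowns but one, denoted $\psi$. When $B$ has only a first moment, and when both matrices have only a moment of the same order $g$, they found respectively

$$\psi=1+\sum_{k=1}^n(-1)^{k+1}\binom{2k}{k}\theta_k\bar\theta_1^{\,k}\,\psi^{2k+1},\qquad \psi=1+(g+1)\,\theta_g\bar\theta_g\,\psi^{g+2}. \tag{1.2}$$

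We determine here how far such results can be extended. We compute the degree of the minimal equation for a family that contains both examples. The equations (1.2) turn out to be minimal, but the degree grows exponentially when both matrices have many moments. We then treat matrices with finitely many distinct eigenvalues, where the growth is faster than exponential. Three eigenvalues on each side already give degree $165$. Lastly we show that algebraicity is lost when a projector of variable rank is coupled to a bounded real spectral measure with infinite support.

Algebraic systems of this type were established for all rationally weighted Hurwitz numbers by Bonzom, Chapuy, Charbonnier and Garcia-Failde [6]. We know of no earlier determination of the degree for (1.1), beyond the upper bounds given by (1.2). A real form of the same system describes simply connected quadrature domains, and Ameur, Helmer and Tellander [7] point out that its number of solutions is unknown. Theorem 2 below counts the solutions of its complexification for general data.

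Several ideas are borrowed. That the Jacobian of the system is a resultant is Ullemar's formula, proved for polynomials by Kuznetsova and Tkachev (see [8]). The recursion of sec. 4 follows the principle of Kontsevich's count of rational curves [9], and resonances between residues play a similar role in [10]. The use of monodromy follows Harris [11]. The generating function (2.2) was first guessed by combining the Yau–Zaslow principle with the formula of Hausel, Mereb and Wong for wild character varieties [12]; neither enters the proof.

Sec. 2 states the two degree formulae and reduces them to counting rational curves. The counts are carried out in secs. 3 and 4, and the Galois group is found in sec. 5. Sec. 6 deals with infinite spectra, and sec. 7 collects numerical values.

### 1.2. Notations

Let $\theta_k$ and $\bar\theta_k$ be the limits of $\frac1N\mathrm{Tr}A^k$ and $\frac1N\mathrm{Tr}B^k$. The coefficient of $s^{-k}$ in $N^{-2}\log I$ tends to a polynomial $F_k(\theta,\bar\theta)$ with rational coefficients [13]. If $\theta_j$ and $\bar\theta_j$ are given weight $j$, it has weight $k$ in each of the two sets of variables. We put

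$$F=\sum_{k\ge1}F_k\,s^{-k},\qquad E=-s\frac{\partial F}{\partial s}=\sum_{k\ge1}kF_k\,s^{-k}.$$

All our statements concern these series. For bounded Hermitian matrices and large real $s$, $F$ is the actual limit of $N^{-2}\log I$ [14]. We set $s=1$ unless stated otherwise; it is restored by $B\to B/s$.

With $\theta_0=1$, define

$$G_A(x)=\sum_{k\ge0}\frac{\theta_k}{x^{k+1}},\qquad V_A(x)=\sum_{k\ge1}k\frac{\partial F}{\partial\theta_k}\,x^{k-1},$$

and define $G_B$ likewise. We work with series in the moments whose terms of each total weight are Laurent polynomials in a variable $z$. The symbols $[\ ]_+$ and $[\ ]_-$ select the strictly positive and strictly negative powers of $z$.

Our starting point is the following known result ([5], [4, sec. 4.2]; a combinatorial proof, in another normalisation of $z$, is [6, Theorem 2.5] with weight $1/(1+z)$). There are series $a=\sum_{k\ge1}\alpha_kz^{-k}$ and $b=\sum_{k\ge1}\beta_kz^k$, equal to $1/z$ and $z$ in weight zero, such that

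$$b=[G_A(a)]_+,\qquad a=[G_B(b)]_-,\qquad \alpha_1=\beta_1, \tag{1.3}$$

$$b=G_A(a)+V_A(a). \tag{1.4}$$

The equations (1.3) determine $a$ and $b$ uniquely, weight by weight. The series in (1.2) is $\psi=1/(\alpha_1\beta_1)$.

The word *general* will mean "outside a proper algebraic subset".

## 2. The exact degree of $E$

### 2.1. Statements

In each theorem, $K$ is the field of complex rational functions of the independent parameters. The Galois group of a series is that of its minimal polynomial over $K$.

**Theorem 1.** *Let $g,n,\bar n\ge1$. Let $\theta_g,\theta_{2g},\dots,\theta_{ng}$ and $\bar\theta_g,\bar\theta_{2g},\dots,\bar\theta_{\bar ng}$ be independent variables, and let all other moments of positive order vanish. Then $E$ and $\psi$ are algebraic over $K$, of degree exactly*

$$d=(gn\bar n+n+\bar n)\,\frac{(n+\bar n-1)!}{n!\,\bar n!}, \tag{2.1}$$

*with Galois group $\mathfrak S_d$.*

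For the two examples (1.2), this gives $2n+1$ and $g+2$. In all cases $d>\binom{n+\bar n}{n}$.

**Theorem 2.** *Let $p,q\ge2$, and let*

$$\theta_k=\sum_{i=1}^p\mu_ia_i^k,\qquad \bar\theta_k=\sum_{j=1}^q\nu_jb_j^k,$$

*where the eigenvalues $a_i,b_j$ and the masses $\mu_i,\nu_j$ are variables subject only to $\sum\mu_i=\sum\nu_j=1$. Then $E$ is algebraic over $K$, of degree exactly $D(p,q)$, with Galois group $\mathfrak S_{D(p,q)}$. These degrees are given by*

$$\sum_{p,q\ge1}D(p,q)\frac{X^pY^q}{(p-1)!\,(q-1)!}=uv,\qquad u=Xe^{v(1+u)},\quad v=Ye^{u(1+v)}, \tag{2.2}$$

*and satisfy $D(p,q)\ge p^{q-1}q^{p-1}$.*

We call these two situations case I and case II.

### 2.2. Reduction to a count of rational curves

In each case we define a map $\pi:\mathcal M\to\mathcal B$ between smooth irreducible varieties of the same dimension. It is convenient to let the total mass $\sigma=\theta_0=\bar\theta_0$ vary.

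*Case I.* The space $\mathcal M$ consists of the pairs

$$a=\sum_{k=0}^{\bar n}\alpha_{gk+1}z^{-gk-1},\qquad b=\sum_{k=0}^{n}\beta_{gk+1}z^{gk+1},$$

with non-zero first and last coefficients, modulo rescaling of $z$. The map $\pi$ is

$$\theta_k=\mathrm{Res}_\infty\,a^kb\,\mathrm da,\qquad \bar\theta_k=\mathrm{Res}_0\,b^ka\,\mathrm db .$$

Equivalently, $b-G_A(a)$ is regular at $\infty$ and $a-G_B(b)$ is regular at $0$. The residue theorem gives $\theta_0=\bar\theta_0$. The base $\mathcal B$ has as coordinates $\sigma$ and the parameters of Theorem 1, with $\theta_{ng}\bar\theta_{\bar ng}\ne0$. Both dimensions are $n+\bar n+1$.

*Case II*, for any $p,q\ge1$. A point of $\mathcal M$ consists of distinct points $z_1,\dots,z_p,w_1,\dots,w_q$ of $\mathbb P^1$ and two rational functions, modulo Möbius transformations. The poles of $a$ are exactly the $w_j$, those of $b$ are exactly the $z_i$, and all are simple. The map $\pi$ is

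$$a_i=a(z_i),\quad \mu_i=\mathrm{Res}_{z_i}b\,\mathrm da,\qquad b_j=b(w_j),\quad \nu_j=\mathrm{Res}_{w_j}a\,\mathrm db .$$

The base $\mathcal B$ is the vector space defined by $\sum\mu_i=\sum\nu_j$, and $\sigma$ is this common sum. Both dimensions are $2(p+q)-1$.

The scaling $a\to\lambda a$ multiplies $\sigma$ by $\lambda$. Hence $\mathcal M^1=\pi^{-1}\{\sigma=1\}$ is irreducible, and the restriction of $\pi$ to it has the same degree and monodromy as $\pi$. Let $L$ be the function field of $\mathcal M^1$.

**Lemma 1.** *The map $\pi$ is dominant. The solution of (1.3) embeds $L$ in the field of fractions of the formal series, as an extension of $K$ of degree $\deg\pi$. This extension contains $E$, and in case I it contains $\psi$.*

*Proof.* In case I, (1.3) bounds the degrees of $a$ and $b$. If $\omega^g=1$, the pair $\omega a(\omega z)$, $\omega^{-1}b(\omega z)$ is again a solution, so by uniqueness $a$ and $b$ have the required form.

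In case II, grade the series by their degree in the eigenvalues and put $\xi=1/z$. There are unique series $\xi_i=a_i+\cdots$ and $w_j=b_j+\cdots$ such that $a=a_i$ at $\xi=\xi_i$ and $b=b_j$ at $z=w_j$. Since $a-a_i$ is the product of $\xi-\xi_i$ and a unit, (1.3) gives

$$b=\sum_i\frac{\mu_i}{\partial_\xi a(\xi_i)\,(\xi-\xi_i)},\qquad a=\sum_j\frac{\nu_j}{b'(w_j)\,(z-w_j)}. \tag{2.3}$$

In both cases we obtain a point of $\mathcal M^1$ above the generic point of $\{\sigma=1\}$. By equality of dimensions it is the generic point of $\mathcal M^1$.

Finally, homogeneity gives $E=\sum k\theta_k\,\partial F/\partial\theta_k$. Together with (1.4), this yields

$$1+2E=\sum_{\text{poles of }b}\mathrm{Res}\ ab^2\,\mathrm da ,$$

which is a function on $\mathcal M^1$. So is $1/(\alpha_1\beta_1)$ in case I. ∎

### 2.3. Ramification

**Lemma 2.** *(i) A point of $\mathcal M$ is critical for $\pi$ if and only if $\mathrm da$ and $\mathrm db$ have a common zero.*

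*(ii) Above a general point $o$ of an irreducible hypersurface $\mathcal H\subset\mathcal B$ there is at most one critical point, and its ramification index is $2$.*

*Proof.* To a variation of $(a,b)$ associate the form

$$\eta=\delta b\,\mathrm da-\delta a\,\mathrm db. \tag{2.4}$$

In case I it lies in the span $\Omega$ of the forms $z^{gk}\mathrm dz/z$, $-\bar n\le k\le n$. Its polar parts at $\infty$ and $0$ are those of $(\delta G_A)(a)\,\mathrm da$ and $-(\delta G_B)(b)\,\mathrm db$.

In case II it lies in the space $\Omega$ of forms with at most double poles at the $z_i$ and $w_j$. Near $z_i$ one has $a=a_i+\mu_i/b+O(b^{-2})$, and similarly near $w_j$. So the polar parts of $\eta$ are those of $-(\delta a_i+\delta\mu_i/b)\,\mathrm db$ and $(\delta b_j+\delta\nu_j/a)\,\mathrm da$.

These polar parts identify the tangent space of $\mathcal B$ with $\Omega$, and the differential of $\pi$ with (2.4). After clearing denominators, and using the variable $z^g$ in case I, (2.4) is the Sylvester map of the numerators of $\mathrm da$ and $\mathrm db$. Its image consists of all multiples of their greatest common divisor. This proves (i).

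For general $o\in\mathcal H$, the image of $\mathrm d\pi$ at a critical point above $o$ is exactly $T_o\mathcal H$. The common divisor therefore has degree one. If $z_*$ is its zero, $T_o\mathcal H$ is the hyperplane $\eta(z_*)=0$. We show that $o$ and this hyperplane determine $(a,b)$.

In case II put $z_*=\infty$, and let $e_j$ and $\bar e_i$ be the residues of $a$ and $b$. The hyperplane is

$$\sum_i(\bar e_i\,\delta a_i+z_i\,\delta\mu_i)=\sum_j(e_j\,\delta b_j+w_j\,\delta\nu_j).$$

It determines the poles and residues up to an affine change of $z$. The additive constants in $a$ and $b$ follow from $a_1$ and $b_1$.

In case I put $z_*=1$. The ratio of the coefficients of $\delta\theta_k$ and $\delta\sigma$ in the equation of the hyperplane is $\frac1k[a^{-k}]_+'(1)$. For $k=g$ this gives $\alpha_1^{-g}$, hence $\alpha_1$ after rescaling $z$ by a $g$-th root of unity. The values $k=2g,\dots,ng$ then give $\alpha_{g+1},\dots,\alpha_{(n-1)g+1}$ successively. Through $b=[G_A(a)]_+$ these determine all coefficients of $b$ except $\beta_1$, which follows from $b'(1)=0$. Then $a=[G_B(b)]_-$.

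It remains to see that the Jacobian vanishes simply. Take $z_*$ and all the poles in case II to be finite, and assume by symmetry that $z_*$ is a simple zero of $\mathrm da$. The kernel of $\mathrm d\pi$ is spanned by $(\delta a,\delta b)=(ha',hb')$, where $h=z/(z^g-1)$ in case I and $h=1/(z-z_*)$ in case II. Note that $\delta a(z_*)\ne0$.

Replace $b$ by $b+\varepsilon\tilde b$, where $\tilde b=z$ in case I and $\tilde b=1/(z-z_1)$ in case II. The image of this vector becomes $-\varepsilon\,\delta a\,\mathrm d\tilde b$, which does not vanish at $z_*$. So the Jacobian has order exactly one in $\varepsilon$. ∎

## 3. Finitely many moments

We prove that $\deg\pi=d$ in case I. Write

$$a=\frac\alpha z\prod_{i=1}^{\bar n}\Big(1-\frac{x_i}{z^g}\Big),\qquad b=\beta z\prod_{j=1}^n\Big(1-\frac{z^g}{y_j}\Big).$$

Ordering the $x_i$ and the $y_j$, which we call the roots, gives a finite cover $\mathcal T\to\mathcal M$ of degree $n!\,\bar n!$ by a torus. The highest moments are

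$$\theta_{ng}=\alpha^{gn+1}\beta\prod_j(-y_j)^{-1},\qquad \bar\theta_{\bar ng}=\beta^{g\bar n+1}\alpha\prod_i(-x_i). \tag{3.1}$$

Introduce the weighted power sums

$$S_k=(gn+1)\sum_ix_i^k+\sum_jy_j^k,\qquad \bar S_k=\sum_ix_i^{-k}+(g\bar n+1)\sum_jy_j^{-k}.$$

Expanding $\log(ba^{gn+1})$ at infinity, where $b=G_A(a)+O(1)$, we find

$$S_k=-k\,[z^{-gk}]\log\Big(1+\sum_{l=1}^n\frac{\theta_{(n-l)g}}{\theta_{ng}}\,a^{gl}\Big),\qquad 1\le k\le n. \tag{3.2}$$

A symmetric formula holds for $\bar S_1,\dots,\bar S_{\bar n}$. We shall use the following fact, which follows from the Vandermonde determinant after grouping equal values.

(V) *If the first $m$ power sums, with positive weights, of a non-empty family of non-zero complex numbers vanish, the family has at least $m+1$ members.*

### 3.1. No solution escapes to infinity

Consider a sequence in $\mathcal T$ whose image converges in $\mathcal B$. Rescale $z$ so that the largest root has modulus one, and suppose that the smallest tends to zero along a subsequence. With $m=(gn+1)(g\bar n+1)-1$, the equations (3.1) give

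$$\alpha^m=\theta_{ng}^{\,g\bar n+1}\,\bar\theta_{\bar ng}^{\,-1}\prod_i(-x_i)\prod_j(-y_j)^{g\bar n+1}.$$

Hence $\alpha\to0$, and by (3.2) the sums $S_1,\dots,S_n$ tend to zero. By (V), along a further subsequence at least $n+1$ roots stay comparable to the largest. Symmetrically, at least $\bar n+1$ stay comparable to the smallest. This is impossible, since there are only $n+\bar n$ roots.

The roots therefore remain in a compact subset of $\mathbb C^*$, and so do $\alpha$ and $\beta$. The map $\mathcal T\to\mathcal B$ is thus proper, hence finite, and it is flat since both spaces are smooth. Its degree is the number of points, with multiplicity, in any fibre.

### 3.2. A special fibre

Take $\theta_{ng}=\bar\theta_{\bar ng}=1$ and all other coordinates zero, including $\sigma$. The relations (3.2) are triangular in $\theta_{(n-1)g},\dots,\theta_0$, with invertible diagonal terms. So the fibre is defined, as a scheme, by (3.1) and

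$$S_1=\dots=S_n=0,\qquad \bar S_1=\dots=\bar S_{\bar n-1}=0. \tag{3.3}$$

These are $n+\bar n-1$ equations on the torus of roots modulo scaling, which has that dimension. By Bernstein's theorem [15], the number of solutions with multiplicity is the mixed volume of the Newton polytopes, provided that no system of initial forms has a solution in the torus.

A system of initial forms retains in the $S_k$ one non-empty set of roots, and in the $\bar S_k$ a disjoint non-empty set. By (V), a solution would require at least $n+1$ roots in the first set and $\bar n$ in the second. So the hypothesis holds.

The polytopes are $k\Sigma$ for $k\le n$ and $-k\Sigma$ for $k\le\bar n-1$, where $\Sigma$ is the standard simplex. The mixed volume of $n$ copies of $\Sigma$ and $\bar n-1$ copies of $-\Sigma$ is $\binom{n+\bar n-1}{n}$, a multidegree of the standard Cremona transformation [16]. Thus the number of solutions of (3.3) is

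$$n!\,(\bar n-1)!\binom{n+\bar n-1}{n}=(n+\bar n-1)!\,.$$

For given roots, (3.1) has $m$ simple solutions $(\alpha,\beta)$. The remaining rescalings of $z$, by $g$-th roots of unity, act freely on them. Since $m/g=gn\bar n+n+\bar n$, division by $n!\,\bar n!$ gives $\deg\pi=d$.

## 4. Finitely many eigenvalues

In this section $D(p,q)$ denotes the degree of $\pi$ in case II, and we prove that it satisfies (2.2). It is symmetric in $p$ and $q$. For $q=1$ we may take $a=z$, which forces $b=b_1+G_A(z)$, so $D(p,1)=1$. To include horizontal and vertical lines we put $D(0,1)=D(1,0)=1$, and $D(0,k)=D(k,0)=0$ for $k\ne1$.

We regard $(a,b)$ as a map to $\mathbb P^1\times\mathbb P^1$ and use the space of unpointed stable maps of genus zero [17]. This space is compact. It is smooth, of dimension $2(p+q)-1$, at a map with one node and no automorphism. Near such a map the source has a local equation $\zeta_1\zeta_2=\epsilon$, where $\epsilon$ is one of the local coordinates on the space of maps.

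### 4.1. The equation of the curve

Let $f(x,y)=\sum f_{kl}x^ky^l$, of bidegree $(p,q)$ and with $f_{pq}=1$, be the equation of the image of $(a,b)$, counted with multiplicity. Put $P=\prod(x-a_i)$ and $Q=\prod(y-b_j)$. The sum of the values of $b$ on the fibre $a=x$ is $G_A(x)+\sum b_j$, as one sees from its polar parts and its value at infinity. Hence

$$f=P(x)\Big[y^q-\big(G_A(x)+\textstyle\sum b_j\big)y^{q-1}+\cdots\Big]=Q(y)\Big[x^p-\big(G_B(y)+\textstyle\sum a_i\big)x^{p-1}+\cdots\Big].$$

Call $f_{kl}$ *outer* if $k\ge p-1$ or $l\ge q-1$, and *inner* otherwise. The $2(p+q)-1$ outer coefficients are polynomials on $\mathcal B$. They are equivalent to the coefficients of $P$, $PG_A$, $Q$ and $QG_B$.

Write $\mu_I=\sum_{i\in I}\mu_i$ and $\nu_J=\sum_{j\in J}\nu_j$. A simple closed contour that encloses the poles labelled by $I$ and $J$ gives

$$\frac1{2\pi i}\oint b\,\mathrm da=\mu_I-\nu_J. \tag{4.1}$$

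**Lemma 3.** *Consider a sequence in $\mathcal M$ whose image converges to a point of $\mathcal B$ where no three $a_i$ coincide and no three $b_j$ coincide. Then the coefficients of $f$ stay bounded.*

*Proof.* Let $R=\max|f_{kl}|^{1/(q-l)}$ and $R'=\max|f_{kl}|^{1/(p-k)}$, the maxima being taken over inner coefficients. If the claim fails, we may assume by symmetry that $R\ge R'$ and $R\to\infty$. Along a subsequence,

$$R^{-q}f(x,Ry)\ \longrightarrow\ P(x)\,y^q+\sum_{m=2}^qh_m(x)\,y^{q-m},$$

where the $h_m$ are not all zero. Since $|f_{kl}|\le R^{p-k}$ for inner coefficients, $\deg h_m\le p-m$. The roots $y$ of the limit are therefore $O(1/x)$ at infinity. They are $O(1/(x-a_i))$ at the zeros of $P$, which are at most double, and they are bounded elsewhere.

Along a further subsequence, the maps $(a,b/R)$ converge to a stable map onto this limit curve. Its source has a rational component on which $y\,\mathrm dx$ is a non-zero form. By the preceding bounds this form has at most simple poles, so it has a non-zero residue.

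A small circle around that pole is a limit of simple closed contours on the approximating spheres. By (4.1), the residue is a limit of numbers $(\mu_I-\nu_J)/R$, and so it vanishes. This is a contradiction. ∎

### 4.2. Degenerations

Call *resonance* a hyperplane $\mu_I=\nu_J$, where $(I,J)$ labels a non-empty proper subset of the poles. The hyperplane determines this subset up to complement. Call *collision* a hyperplane $a_i=a_k$.

Let $\mathcal H\subset\mathcal B$ be an irreducible hypersurface other than the hyperplanes $b_j=b_l$. Let $o$ be a general point of $\mathcal H$, and let $\tau$ be a coordinate, vanishing at $o$, on a general line through $o$. As $\tau\to0$, each of the $D(p,q)$ sheets of $\pi$ tends to a stable map. Whenever $(p,q)=(p_1,q_1)+(p_2,q_2)$, we write $D_r=D(p_r,q_r)$.

**Lemma 4.** *(i) In every limit, the $w_j$ remain distinct smooth points and simple poles of $a$. The source of the limit is smooth, except that it may have two components if $\mathcal H$ is a resonance or a collision. If the source is smooth and $\mathcal H$ is not a collision, the limit lies in $\mathcal M$.*

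*(ii) At a resonance with $|I|=p_1$ and $|J|=q_1$, there are exactly $(p_1q_2+p_2q_1)D_1D_2$ limits with two components. One component carries the poles $(I,J)$. Each limit is reached by a single sheet, on which $\epsilon$ has order one in $\tau$.*

*(iii) At a collision $a_i=a_k$, divide the poles other than $z_i,z_k$ into two groups, the $r$-th containing $p_r-1$ of the $z$'s and $q_r\ge1$ of the $w$'s. There are exactly $D_1D_2$ limits whose two components carry these groups. Each is reached by a single sheet, on which $\epsilon$ has order two in $\tau$.*

*Proof of (i).* By Lemma 3, the limit curve avoids $(\infty,\infty)$. It meets the two lines at infinity at the zeros of $P$ and $Q$. These intersections are simple, except for a double one at $(a_i,\infty)$ in a collision.

By stability, a maximal contracted subcurve meets at least three other branches, so none lies at infinity. For the same reason of multiplicity, a node can lie at infinity only in a collision, and then there is just one.

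A node at finite distance is surrounded by a contour on which (4.1) tends to zero. Each side of it contains a non-constant component, hence a pole. So $\mathcal H$ is a resonance, and all nodes divide the poles in the same way. If there were several nodes, some component would carry exactly two nodes and no pole. It would be contracted and unstable. This proves (i).

*Local coordinates.* Let $\phi$ be a map from a curve $C$ with two components. Assume that it is an immersion, with distinct tangents at the node, and an embedding above a neighbourhood of the lines at infinity. We claim that the outer coefficients are local coordinates on the space of stable maps at $\phi$.

The tangent space at $\phi$ consists of the sections of its normal bundle [18]. Contraction with $\mathrm dx\wedge\mathrm dy$ identifies this bundle with the dualizing sheaf $\omega_C$, twisted by twice the divisor at infinity. The section associated with a variation is

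$$\eta=\delta b\,\mathrm da-\delta a\,\mathrm db=-\,\delta f\,\frac{\mathrm dx}{\partial_yf}=\delta f\,\frac{\mathrm dy}{\partial_xf}.$$

If the outer coefficients do not vary, $\delta f$ has bidegree at most $(p-2,q-2)$. By adjunction, $\eta$ is then a regular section of $\omega_C$ at infinity too. Since $H^0(C,\omega_C)=0$, it vanishes. The claim follows by equality of dimensions.

*Proof of (ii).* The resonance is the product of the bases for $(p_1,q_1)$ and $(p_2,q_2)$. Each component of a limit lies above a general point of its own base. So there are $D_1D_2$ choices of components, all of them immersions by Lemma 2.

Translating one component in $\mathbb C^2$ preserves $\mathcal H$. For general $o$, the two components therefore meet transversally. They do not meet at infinity, so there are $p_1q_2+p_2q_1$ ways of gluing them.

At each glued map, the claim shows that the coordinates of $\mathcal B$ are local coordinates. By the residue theorem on one component, the hypersurface $\epsilon=0$ is contained in $\mathcal H$, and hence coincides with it locally. This proves (ii).

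*Proof of (iii).* The node is a simple pole of $b$ on each component. If the groups are labelled by $(I_r,J_r)$, the residue theorem gives this pole the mass

$$\lambda_r=\nu_{J_r}-\mu_{I_r}$$

on component $r$, and $\lambda_1+\lambda_2=\mu_i+\mu_k$. Again each component lies above a general point of its base, which gives $D_1D_2$ pairs of immersions. At a general point $o$ we have $\lambda_1\ne\lambda_2$, so the branches $x=a_i+\lambda_r/y+\cdots$ are transversal and the claim applies.

Near such a map, write the part of $G_A$ that is singular close to $a_i$ as

$$\frac{m_0(x-x_0)+m_1/2}{(x-x_0)^2-\Delta/4}.$$

Then $x_0$, $\Delta$, $m_1$ and the other eigenvalues and masses are local coordinates. On maps with two components, $G_A$ is the sum of their contributions, and so

$$m_1^2-(\lambda_1-\lambda_2)^2\Delta=0.$$

This hypersurface is smooth. Its equation is therefore equal to $\epsilon$ up to a unit.

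On our line we may take $\tau=a_i-a_k$. Then $\Delta=\tau^2$ and $m_1=(\mu_i-\mu_k)\tau$, so that

$$\epsilon=\text{unit}\times\tau^2(\mu_i-\lambda_1)(\mu_i-\lambda_2).$$

The last two factors do not vanish, because $o$ lies on no resonance. Thus for small $\tau\ne0$ there is exactly one nearby solution, and $\epsilon$ has order two. ∎

### 4.3. A recursion

Let $q\ge2$, and let $e_j$ be the residue of $a$ at $w_j$. The function

$$\chi=\frac{e_1e_2}{(w_1-w_2)^2}$$

is the value of $\mathrm dz\,\mathrm dz'/(z-z')^2$ at $(w_1,w_2)$ in the local coordinates $1/a$. It is therefore well defined on $\mathcal M$.

In the limits of Lemma 4, $\chi$ stays finite and non-zero unless the node separates $w_1$ from $w_2$. In that case the substitution $z=\zeta_1$, $z'=\epsilon/\zeta_2$ shows that $\chi$ equals $\epsilon$ times a unit.

Let $\mathcal N$ be the product of the values of $\chi$ over a fibre of $\pi$. It is a rational function on the vector space $\mathcal B$, and Lemma 4 gives its order along every hypersurface other than $b_j=b_l$. Thus

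$$\mathcal N=C(b_1,\dots,b_q)\prod_{I,J:\ 1\in J,\ 2\notin J}(\mu_I-\nu_J)^{(p_1q_2+p_2q_1)D_1D_2}\ \prod_{i<k}(a_i-a_k)^\gamma,$$

where $\gamma=2\sum\binom{p-2}{p_1-1}\binom{q-2}{q_1-1}D_1D_2$. The last product is absent if $p=1$.

The scaling $a\to\lambda a$ multiplies the $a_i$, $\mu_i$ and $\nu_j$ by $\lambda$, fixes the $b_j$, and multiplies $\chi$ by $\lambda^2$. We compare degrees, using $p(p-1)\binom{p-2}{p_1-1}=p_1p_2\binom p{p_1}$, and obtain

$$2D(p,q)=\sum_{\substack{p_1+p_2=p\\ q_1+q_2=q}}\binom p{p_1}\binom{q-2}{q_1-1}(p_1q_2+p_2q_1+p_1p_2)\,D(p_1,q_1)\,D(p_2,q_2). \tag{4.2}$$

Here $p_r\ge0$ and $q_r\ge1$.

*Example:* For $p=q=2$,

$$\mathcal N=C\,\nu_1^2\,\nu_2^2\,(\mu_1-\nu_1)^2(\mu_2-\nu_1)^2(a_1-a_2)^2 .$$

This has degree $10$, so $D(2,2)=5$.

Now omit the term $p_1p_2$ from the right side of (4.2), and replace each $D(p_r,q_r)$ by the number of spanning trees of the complete bipartite graph $K_{p_r,q_r}$. The sum then counts spanning trees of $K_{p,q}$ with a marked edge on the path from $w_1$ to $w_2$. That path has at least two edges. By induction on $q$, $D(p,q)$ is at least the number of spanning trees, which is $p^{q-1}q^{p-1}$.

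### 4.4. Solution of the recursion

Put $\mathcal D=\sum_{p,q\ge0}D(p,q)X^pY^q/(p!\,q!)$ and $Z=Y\partial_Y\mathcal D$. The recursion and its initial values read

$$Y\partial_YZ-Z=(X\partial_XZ)(Y\partial_YZ)+\tfrac12(X\partial_XZ)^2,\qquad Z=Ye^X+O(Y^2). \tag{4.3}$$

They determine $Z$ uniquely. For the series $u,v$ of (2.2), we have

$$\frac{\mathrm dX}X=\frac{\mathrm du}u-v\,\mathrm du-(1+u)\,\mathrm dv,\qquad \frac{\mathrm dY}Y=\frac{\mathrm dv}v-u\,\mathrm dv-(1+v)\,\mathrm du,$$

and therefore

$$\mathrm d\big(v-uv^2-\tfrac12u^2v^2\big)=uv\,\frac{\mathrm dX}X+v\,\frac{\mathrm dY}Y.$$

So $Z=v-uv^2-\frac12u^2v^2$ solves (4.3), and $X\partial_XZ=uv$. This is (2.2). Lagrange inversion in two variables gives the finite formula

$$D(p,q)=(p-1)!\,(q-1)!\ [u^{p-1}v^{q-1}]\ \big(1-uv(3+u+v)\big)\,e^{qu+pv+(p+q)uv}. \tag{4.4}$$

*Remark:* By symmetry $(X\partial_X)^2\mathcal D=u$. It follows that

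$$\partial_X\partial_Y\mathcal D=\exp\big[(X\partial_X+Y\partial_Y)^2\mathcal D\big].$$

This is a scaling reduction of the dispersionless Toda equation, which also governs the free energy itself.

## 5. The Galois group

### 5.1. Monodromy

Fix general values of $\theta_{ng}$ and $\bar\theta_{\bar ng}$ in case I, and of the eigenvalues in case II. The remaining coordinates, including $\sigma$, range over an affine space $\mathcal B'$. We first check that $\pi^{-1}(\mathcal B')$ is irreducible.

In case I, normalise $\alpha_1=1$. The two fixed moments determine the last coefficients of $a$ and $b$ in terms of $\beta_1$. Hence $\pi^{-1}(\mathcal B')\cong\mathbb C^*\times\mathbb C^{n+\bar n-2}$.

In case II, assume $p\ge q$ and enlarge $\mathcal M$ by allowing the residues of $a$ and $b$ to vanish. The enlarged space is smooth and irreducible. Its projection to the eigenvalues has a rational section: take

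$$a=z,\qquad z_i=a_i,\qquad w_1=\infty,\qquad w_j=j\quad(j\ge2),$$

and find $b=b_1+\sum_{i<q}\bar e_i/(z-a_i)$ by interpolation. A smooth connected variety with a rational point is geometrically irreducible. So the general fibre of this projection is irreducible, as is its open subset $\pi^{-1}(\mathcal B')$.

By Bertini's theorem [19], the preimage of a general line in $\mathcal B'$ is irreducible. The monodromy group above this line is thus transitive. It is generated by loops around finitely many points, each of which is a general point of a hypersurface of $\mathcal B$. In case II no eigenvalues coincide on the line.

At such a point, by sec. 3.1 and Lemma 4, each sheet either tends to a point of $\mathcal M$ or is the only sheet tending to a given map with two components. By Lemma 2, the local monodromy is trivial or a transposition.

A transitive group generated by transpositions is the full symmetric group. So this is the monodromy group of $\pi$, which is also the Galois group of the normal closure of $L/K$ [11].

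### 5.2. End of the proof of Theorems 1 and 2

The stabiliser of a point is a maximal subgroup of the symmetric group. Hence every element of $L$ outside $K$ generates $L$. It only remains to show that $E$ and $\psi$ are not rational.

Restore $s$, so that our series have coefficients polynomial in the parameters. Given a polynomial equation for such a series, we can specialise a parameter $\lambda$ to $\lambda_0$ after dividing the equation by the highest possible power of $\lambda-\lambda_0$. Therefore *specialisation preserves algebraicity and cannot increase the degree*.

In case I keep only $\theta_g$ and $\bar\theta_g$. Then $a$ and $b$ have two terms each. The condition $\sigma=1$ and the residue formula in Lemma 1 give, in terms of a parameter $y$,

$$\theta_g\bar\theta_g=y\,\big(1-(g+1)y\big)^{g+1},\qquad \psi^{-1}=1-(g+1)y,\qquad E=y-\tfrac12(g+1)(g+2)\,y^2 .$$

A non-constant rational function of $\theta_g\bar\theta_g$ has degree at least $g+2\ge3$ in $y$. So neither $E$ nor $\psi$ is rational.

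In case II take $\theta_k=\kappa$ for all $k\ge1$, and let $B$ have eigenvalues $\pm1$ with equal masses. At $\theta=0$, the derivative $k\,\partial F/\partial\theta_k$ is the $k$-th free cumulant of $B$ [4, sec. 6]. Hence

$$(E/\kappa)\big|_{\kappa=0}=\tfrac12\Big(\sqrt{1+4/s^2}-1\Big),$$

which is not rational. Both theorems are proved. ∎

## 6. Case of an infinite spectrum

Let $A$ be $t$ times a projector of normalised rank $\kappa$, so that $\theta_k=\kappa t^k$ and $t$ plays the role of $1/s$. Let the $\bar\theta_k$ be the moments of a compactly supported probability measure $\nu$ on $\mathbb R$.

**Theorem 3.** *The series $E(\kappa,t)$ is algebraic over $\mathbb C(\kappa,t)$ if and only if $\nu$ has finite support.*

Sufficiency follows from Theorem 2 by specialisation. For the converse we use equations of the familiar one-cut type.

### 6.1. A parametrisation

Suppose first that $\nu$ has finite support. Choose a coordinate $\zeta$ in which the poles of $b$, belonging to the eigenvalues $0$ and $t$, lie at $\infty$ and $0$, and in which

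$$b=c-\zeta-\rho/\zeta .$$

The solutions of $b=y$ are $w_\pm=\frac12(c-y\pm r)$, where $r=\sqrt{(c-y)^2-4\rho}$. By (2.3), the series $tc$ and $t^2\rho$ have constant terms $1-2\kappa$ and $-\kappa(1-\kappa)$. The poles of $a$ are the points $w_+(b_j)$, for the branch on which $tr$ has constant term $1$. Hence

$$a=\int\frac{w_+}{r\,(w_+-\zeta)}\,\mathrm d\nu(y).$$

The conditions at $\zeta=0$ are

$$t=\int\frac{\mathrm d\nu}{r},\qquad \kappa=-\int\frac{w_-}{r}\,\mathrm d\nu. \tag{6.1}$$

We have $E=\kappa t\,V_A(t)$, and $V_A(t)$ is the value of $b-G_A(a)$ at $\zeta=0$. Expanding $a$ to second order there gives

$$\Phi:=\frac{E+\kappa(1-\kappa)}{t}=\kappa c+\int\frac{w_-^2}{r}\,\mathrm d\nu. \tag{6.2}$$

Now let $\nu$ be any compactly supported probability measure. Written in the unknowns $tc$ and $t^2\rho$, the system (6.1) has Jacobian $\pm1$ at $t=0$. It has a unique solution with the above constant terms, and this solution is analytic near $(\kappa,t)=(\frac12,0)$. At each order in $t$, both sides of (6.2) are polynomials in finitely many moments. So (6.2) extends to $\nu$ by approximation.

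From $w_++w_-=c-y$, $w_+w_-=\rho$ and $r=w_+-w_-$, one finds at fixed $y$

$$\mathrm d(w_-^2/r)=(w_-/r)\,\mathrm dc+\rho\,\mathrm d(1/r).$$

Integrating over $\nu$ and using (6.1), we obtain

$$\mathrm d\Phi=c\,\mathrm d\kappa+\rho\,\mathrm dt. \tag{6.3}$$

### 6.2. A logarithmic singularity

Assume that $E$ is algebraic. By (6.3), so are $c$ and $\rho$. For $\kappa$ near $\frac12$ and small $t>0$, they are real and $\rho<0$. By (6.1), the map $(\kappa,t)\mapsto(c,\rho)$ is locally invertible. Hence

$$T(c,\rho)=\int\frac{\mathrm d\nu(y)}{\sqrt{(c-y)^2-4\rho}},$$

which equals $t$, satisfies an irreducible polynomial equation $\Pi(c,\rho,T)=0$. By analyticity this equation holds throughout the real half-plane $\rho<0$.

Let $\rho\to0$ with $c$ large. Since $\rho$ does not divide $\Pi$, we conclude that $G_B(c)$ is algebraic. By Stieltjes inversion, $\nu$ then has a real analytic density outside a finite set.

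If the support of $\nu$ is infinite, this density takes a positive value $\varrho$ at some point $c_0$. Then

$$T(c_0,\rho)\sim\varrho\,\log(1/|\rho|)\qquad(\rho\to0^-).$$

But $c-c_0$ does not divide $\Pi$, so $T(c_0,\cdot)$ is algebraic and has a Puiseux expansion at $0$. This contradiction proves Theorem 3. ∎

*Example:* Let $\nu$ be the centred semicircle law, which has a single non-zero free cumulant, and fix $\kappa=\frac12$. By symmetry $c=0$, so that $t=T(0,\rho)$ and $\rho=\partial_t\Phi$. The same logarithm shows that the series $E(\frac12,t)$ in one variable is already transcendental.

## 7. Summary of results, Tables

With the first $n$ moments of $A$ and the first $\bar n$ moments of $B$ as parameters ($g=1$), the degree (2.1) takes the following values.

| | $\bar n=1$ | $\bar n=2$ | $\bar n=3$ | $\bar n=4$ |
|---|---|---|---|---|
| $n=1$ | 3 | 5 | 7 | 9 |
| $n=2$ | 5 | 12 | 22 | 35 |
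| $n=3$ | 7 | 22 | 50 | 95 |
| $n=4$ | 9 | 35 | 95 | 210 |

The first column corresponds to the first equation in (1.2). With $p$ and $q$ distinct eigenvalues, the degree is given by (4.4).

| | $q=2$ | $q=3$ | $q=4$ |
|---|---|---|---|
| $p=2$ | 5 | 18 | 56 |
| $p=3$ | 18 | 165 | 1140 |
| $p=4$ | 56 | 1140 | 15232 |

The first column is $D(p,2)=2^{p-3}p(p+3)$. The symmetry of this table is not apparent in the recursion (4.2), and provides a check on its multiplicities.

Since the Galois groups are symmetric, $E$ can be expressed by radicals over $K$ in only two of the cases covered by Theorems 1 and 2. These are $n=\bar n=1$ with $g=1$ or $g=2$, and both are contained in (1.2).

These degrees are the generic ones, and they may drop for special values of the parameters. We have not classified such values. Nor have we treated resolvents with several multiple poles, or the rectangular and cyclic integrals of [4, sec. 3.2], for which the same questions can be asked.
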